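# The sharpest single defect peaks on loop-free random lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A site of connectivity $c$ in a Cayley tree of connectivity $q+1$ binds a Laplacian eigenstate when $|c-q|>\sqrt q$. The single defect approximation turns this state into a Dirac peak. We determine how narrow the true peak can be when the defects have density $\rho>0$ and arbitrary correlations. Consider any statistically homogeneous (unimodular) tree of bounded connectivity in which sufficiently isolated defects make up a fixed fraction of the irregular sites, counted with their connectivities. We prove that the width is at least of order $\rho^{\gamma+\varepsilon}$ for any $\varepsilon>0$, where $\gamma=2\log_q|c-q|-\frac12$. A periodic packing of defects has width $O(\rho^\gamma)$, so the exponent is optimal. When all irregular sites are far apart and none is a leaf, the method also gives the optimal uniform Hölder exponent $1/\gamma$ for the integrated density of states near the peak if $\gamma>1$, and shows that the peak consists of extended states if $\gamma<1$.

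PACS numbers: 71.23.An, 71.55.Jv, 72.15.Rn

A single impurity can bind a wave, and much of localization theory asks what remains of that bound state once impurities have a positive density [1]. On random lattices the connectivity itself plays the role of the impurity potential [2]. Biroli and Monasson [3] traced the peaks in the Laplacian spectrum of a random graph to sites of atypical connectivity, and explained them by solving a Cayley tree with one anomalous site. Their single defect approximation (SDA), also studied in [4], couples such a site to a homogeneous medium. Each bound state then gives a Dirac peak. They also proposed to extend the scheme to correlated lattices.

What this description misses is the coupling between defects, which broadens the peak. Correlations can reduce the broadening, by keeping defects apart or by arranging destructive interference between them. It is therefore natural to ask how accurate a Dirac peak can be on the most favourable lattice.

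Rigorous results on trees rely mostly on independence. Extended states persist under weak independent potentials [5,6] and small independent connectivity fluctuations [7]. For independent potentials, resonances also produce extended states outside the unperturbed band [8,9]. Weak correlations are allowed in [10]. For general homogeneous trees, Bordenave, Sen and Virág [11] and Salez [12] control the atoms of the density of states. To our knowledge, no power-law lower bound on the width of an impurity peak was available for arbitrary correlations.

In this letter, we find the optimal power law for dilute defects in a regular background. We first construct a lattice with a very narrow peak. We then prove a matching lower bound, and finally draw its consequences for the density of states and the nature of the eigenstates.

By a *lattice* we mean a random tree with root $o$ and bounded connectivities $d_x$ that obeys the mass transport principle [13]:

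$$
\mathbb E\sum_x f(o,x)=\mathbb E\sum_x f(x,o) \tag{1}
$$

for every nonnegative measurable function $f$ of the tree and two sites that is invariant under isomorphisms. This says that the root is a typical site. It holds for every local limit of finite graphs, and it involves no independence.

The Laplacian is $(L\psi)(x)=\sum_{y\sim x}(\psi(x)-\psi(y))$. Its eigenvalues are $q$ times those of [3]. We write $\mu_x$ for its spectral measure at $x$, and $\nu=\mathbb E\mu_o$ for the density of states.

Fix an integer $q\ge2$. A site is *regular* if $d_x=q+1$. The amount of irregularity is measured by

$$
\bar\rho=\mathbb E[\,d_o\,;\ d_o\ne q+1\,].
$$

The regular tree has the band $|q+1-\lambda|\le2\sqrt q$. For real or complex $z$ outside the band, define $\kappa(z)$ by

$$
q+1-z=q\kappa+\kappa^{-1},\qquad |\kappa|<q^{-1/2}. \tag{2}
$$

For real $\lambda$ outside the band, put

$$
\alpha(\lambda)=-\log_q|\kappa(\lambda)|>\tfrac12,\qquad \gamma(\lambda)=2\alpha(\lambda)-\tfrac12 .
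$$

Consider a single site $i$ of connectivity $c\ge1$, with $|c-q|>\sqrt q$, in an otherwise regular tree. It carries the eigenfunction $\kappa^{d(i,x)}$ found in [3], where $d$ is the graph distance. Its decay factor, eigenvalue and weight at $i$ are

$$
\kappa=\frac1{q-c},\qquad \lambda_c=c(1-\kappa),\qquad Z=\Big(1+\frac{c\kappa^2}{1-q\kappa^2}\Big)^{-1}. \tag{3}
$$

We write $\gamma$ for $\gamma(\lambda_c)$. Table 1 lists some values.

| $c$ | 3 | 5 | 10 | 11 | 15 | 25 | 29 | 30 | 33 |
|---|---|---|---|---|---|---|---|---|---|
| $\lambda_c/q$ | 0.141 | 0.233 | 0.450 | 0.489 | 0.600 | 1.500 | 1.611 | 1.650 | 1.777 |
| $Z$ | 0.99 | 0.98 | 0.89 | 0.85 | 0.25 | 0.17 | 0.68 | 0.73 | 0.82 |
| $\gamma$ | 1.39 | 1.31 | 1.04 | 0.97 | 0.57 | 0.57 | 0.97 | 1.04 | 1.21 |

*Table 1. Position, weight and optimal width exponent of the peak for $q=20$.*

A site is an *$R$-isolated defect* if it has connectivity $c$ and all other sites within distance $R$ are regular. Let $\rho>0$ be the probability that $o$ is such a site, and let

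$$
\sigma=\mathbb E[\,\mu_o\mid o\text{ is an }R\text{-isolated defect}\,].
$$

The single defect prediction is that $\sigma$ has an atom of weight $Z$ at $\lambda_c$. For $0<b<Z$, we measure the error of this prediction by the width

$$
w_b=\inf\{w:\ \sigma([\lambda_c-w,\lambda_c+w])\ge b\}.
$$

Suppose that the defects are centres of balls of radius $m$ that tile the tree. Then $\rho$ is of order $q^{-m}$. Each defect has about $q^m$ neighbouring defects, with couplings of order $\kappa^{2m}$. This suggests a width $|\kappa|^{2m}q^{m/2}=q^{-\gamma m}$.

**Theorem 1.** *Fix $q\ge 2$, $c\ge1$ with $|c-q|>\sqrt q$, and $0<b<Z$. For every large $m$ there is a lattice whose irregular sites are all $2m$-isolated defects, with $\rho$ of order $q^{-m}$ and*

$$
w_b\le C\rho^{\gamma}.
$$

*The constant $C$ does not depend on $m$.*

*Proof.* Take two copies of the ball of radius $m$ around the defect in the single defect tree. Join each boundary site to its twin by $q$ parallel edges. Root the universal cover of this finite graph above a uniformly chosen site. Reversing non-backtracking paths in the finite graph proves (1).

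The cover is tiled by copies of the ball. Its irregular sites are their centres, which are at least $2m+1$ apart, and

$$
\rho^{-1}=1+c\,\frac{q^m-1}{q-1}.
$$

Fix a centre $i$ and put $\varphi(x)=\kappa^{d(i,x)}$, with $\kappa$ as in (3). A path of length $n$ from $i$ meets at most $n/(2m+1)$ other centres. The sphere of radius $n\ge1$ around $i$ therefore has at most $cq^{n-1}c^{\,n/(2m+1)}$ sites. It has exactly $cq^{n-1}$ sites if $n\le2m$. Since $q\kappa^2<1$, it follows that $\|\varphi\|^2\to1/Z$ as $m\to\infty$.

The function $(L-\lambda_c)\varphi$ vanishes at $i$ and at every regular site. At another centre $j$ it equals $(\kappa-\kappa^{-1})\kappa^{d(i,j)}$. The path from $i$ to a centre at distance $n$ enters the tile of that centre at distance $n-m$, and distinct centres give distinct entry points. Hence, for large $m$,

$$
\|(L-\lambda_c)\varphi\|^2\le C\sum_{n\ge2m+1}\kappa^{2n}q^{n-m}c^{\,n/(2m+1)}\le C'\kappa^{4m}q^m=C'q^{-2\gamma m}.
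$$

Let $\Pi$ be the spectral projection onto $I=[\lambda_c-w,\lambda_c+w]$. Then

$$
1=\langle\delta_i,\varphi\rangle\le\|\Pi\delta_i\|\,\|\varphi\|+\|(1-\Pi)\varphi\|
\le\sqrt{\mu_i(I)}\,\|\varphi\|+\sqrt{C'}\,q^{-\gamma m}/w .
$$

Taking $w$ to be a large multiple of $q^{-\gamma m}$ gives $\mu_i(I)\ge b$ for all large $m$. ∎

We now show that no arrangement has a better exponent. Deleting a directed edge $e=(x,y)$ leaves a *branch* containing $y$. Let $\mathcal E_k$ be the set of directed edges whose branch is regular within distance $k-1$ of $y$, and let $\mathcal E_0$ be the set of all directed edges.

**Theorem 2.** *Fix $q\ge2$, a real $\lambda_0$ outside the band, and $0<t<1/\gamma(\lambda_0)$. There are $\delta,\theta,C>0$, depending only on these data, such that for every lattice, every integer $R\ge1$ and every interval $I\subset[\lambda_0-\delta,\lambda_0+\delta]$,*

$$
\mathbb E\big[\mu_o(I)^3;\ (o,y)\in\mathcal E_R\text{ for some }y\big]\le C\big(|I|^t+e^{-\theta R}\bar\rho\big). \tag{4}
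$$

*Consequently, fix $c$ and $b$ as in Theorem 1, together with $K,\varepsilon>0$. There are $R_0,A>0$ such that, for $R\ge R_0$, every lattice with $\bar\rho\le K\rho$ satisfies*

$$
w_b\ge A\rho^{\gamma+\varepsilon}. \tag{5}
$$

The lattices of Theorem 1 have $\bar\rho=c\rho$, so the two theorems give the same exponent. Bound (4) holds for every interval near $\lambda_0$, so correcting the position of the peak does not help. It also applies to larger defect clusters, such as the two-shell defects of [3], at any site of the cluster from which a long regular branch issues.

The proof starts from the cavity equations [14]. Fix $z=\lambda+i\eta$ with $\eta>0$, and put $G=(L-z)^{-1}$. For $e=(x,y)$, let $\Gamma_e=\Gamma_{xy}$ be the diagonal resolvent entry at $y$ of the restriction of $L$ to the branch. The *children* of $e$ are the edges $(y,w)$ with $w\ne x$. Schur complements give

$$
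\frac1{G_{yy}}=d_y-z-\sum_{w\sim y}\Gamma_{yw},\qquad
\frac1{\Gamma_{xy}}=d_y-z-\sum_{w\sim y,\,w\ne x}\Gamma_{yw}, \tag{6}
$$

$$
G_{xx}\Gamma_{xy}=G_{yy}\Gamma_{yx},\qquad G_{yy}=\Gamma_{xy}+\Gamma_{xy}^2G_{xx}. \tag{7}
$$

Put

$$
a_{xy}=\operatorname{Im}\Gamma_{xy}>0,\qquad s_{xy}=\eta+\sum_{w\sim x,\,w\ne y}a_{xw}.
$$

Taking imaginary parts in (6) gives

$$
a_{xy}=|\Gamma_{xy}|^2s_{yx},\qquad \operatorname{Im}G_{xx}=|G_{xx}|^2(s_{xy}+a_{xy})\le1/\eta . \tag{8}
$$

The quantities that we shall transport are

$$
Y_e=|G_{xx}|\sqrt{s_{xy}/a_{xy}},\qquad F_e=\sqrt{Y_e}\,(1+|\Gamma_e|).
$$

A sharp resonance at $x$ that loses little flux through $e$ makes $Y_e$ large. We will see that it then forces $Y$ to be large on many edges further out. Homogeneity limits the room available for this.

For a child $e'=(y,w)$ of $e=(x,y)$, define

$$
p(e,e')=a_{yw}/s_{yx},\qquad p^*(e,e')=a_{yx}/s_{yw}.
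$$

These are forward and backward transition weights [15], with $\sum_{e'}p(e,e')\le1$ and $\sum_ep^*(e,e')\le1$. Equations (7) and (8) give

$$
Y_e|\Gamma_e|^2=|G_{yy}|\sqrt{a_{yx}/s_{yx}}=Y_{e'}\sqrt{p(e,e')\,p^*(e,e')}. \tag{9}
$$

Consider a line of descent $e_0,\dots,e_n$, with $e_i=(x_i,x_{i+1})$. Let $P_i$ and $P_i^*$ be the products of the first $i$ forward and backward weights, and put $\psi_i=\prod_{j<i}\Gamma_{e_j}$. Iterating (9) gives

$$
Y_{e_i}\sqrt{P_iP_i^*}=Y_{e_0}|\psi_i|^2,\qquad\text{and in particular}\qquad Y_{e_i}\ge Y_{e_0}|\psi_i|^2. \tag{10}
$$

We need one further identity:

$$
\frac1{P_n^*}=1+\sum_{i=1}^n(P_{i-1}-P_i)\,\frac{|G_{x_ix_i}|^2}{Y_{e_0}^2|\psi_i|^4}. \tag{11}
$$

To prove it, write $(x,y,w)=(x_{i-1},x_i,x_{i+1})$. Since $s_{yw}-a_{yx}=s_{yx}-a_{yw}$, we have

$$
\frac1{P_i^*}-\frac1{P_{i-1}^*}=\frac1{P_{i-1}^*}\Big(1-\frac{P_i}{P_{i-1}}\Big)\frac{s_{yx}}{a_{yx}}.
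$$

By (9) and (10),

$$
\frac{s_{yx}}{a_{yx}}=\frac{|G_{yy}|^2P_{i-1}P^*_{i-1}}{Y_{e_0}^2|\psi_i|^4}.
$$

Summing over $i$ proves (11).

There is also a crude bound on $F$. Jensen's inequality for the spectral measure of the branch gives $a_{xy}\ge\eta/(|d_y-z|^2+d_y)$. By (8), $Y_e^2\le1/(\eta a_{xy})$. By (8), (9) and $s_{yx}\ge\eta$, we have $Y_e|\Gamma_e|^2\le1/\eta$. Thus, for bounded $z$,

$$
F_e^2\le C/\eta, \tag{12}
$$

where $C$ depends on the lattice only through $d_y$.

Write $\alpha=\alpha(\lambda_0)$ and $r=2t$. It suffices to prove Theorem 2 for $t$ close to $1/\gamma(\lambda_0)$, so we assume

$$
\frac4{4\alpha+1}<r<\frac4{4\alpha-1}. \tag{13}
$$

In particular $r<4$. For a nonnegative function $f$ on directed edges, set

$$
N_k(f)=\mathbb E\sum_{y\sim o}f(o,y)^r\,\mathbf 1[(o,y)\in\mathcal E_k].
$$

**Lemma.** *There are $\delta,C>0$ and an integer $J\ge1$, depending only on $q,\lambda_0,r$, such that for every lattice, every $k\ge0$ and every $z$ with $|z-\lambda_0|\le2\delta$ and $\eta>0$,*

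$$
N_{k+J}(F)\le\tfrac12N_k(F)+C. \tag{14}
$$

*Proof.* Here $\kappa=\kappa(z)$. By (13) and $\alpha>\frac12$, we can choose $\delta,\tau>0$ small and constants $\beta<1<\Lambda$ so that, throughout the disc $|z-\lambda_0|\le 2\delta$,

$$
|\kappa|^rq^{\max(r/2,\,1-r/4)}\le\beta,\qquad
\big((1-\tau)|\kappa|\big)^rq^{1+r/4}\ge\Lambda,\qquad
(1+\tau)|\kappa|\le1 .
$$

We repeatedly apply (1) to pairs of directed edges, each edge being counted at its starting site. An edge in $\mathcal E_{k+1}$ has $q$ children, all in $\mathcal E_k$. Any edge has at most $q$ parents in $\mathcal E_1$.

We first control the deviation of $\Gamma_e$ from $\kappa$. Put $\xi_e=\sqrt{Y_e}\,|\Gamma_e-\kappa|$, so that $\xi_e\le F_e$. For $e\in\mathcal E_1$, equations (2) and (6) give

$$
\Gamma_e-\kappa=\kappa\,\Gamma_e\sum_{e'}(\Gamma_{e'}-\kappa),
$$

the sum being over the children of $e$. Hence, by (9),

$$
\xi_e\le|\kappa|\sum_{e'}(pp^*)^{1/4}\xi_{e'}.
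$$

Use $\sum_{e'}p\le1$ with Hölder's inequality if $r>1$, and subadditivity if $r\le1$. In both cases,

$$
\xi_e^r\le|\kappa|^rq^{\max(3r/4-1,\,0)}\sum_{e'}(p^*)^{r/4}\xi_{e'}^r .
$$

For a given $e'$, the sum of $(p^*)^{r/4}$ over its parents in $\mathcal E_1$ is at most $q^{1-r/4}$. Mass transport therefore gives $N_{k+1}(\xi)\le\beta N_k(\xi)$. For every $\ell\ge0$, it follows that

$$
N_{k+\ell}(\xi)\le\beta^\ell N_k(F). \tag{15}
$$

Fix an integer $n$, to be chosen below. Call $e\in\mathcal E_{n+1}$ *normal* if $|\Gamma-\kappa|\le\tau|\kappa|$ on $e$ and on all its descendants up to generation $n$.

Suppose that $e$ is not normal. Choose an edge $e'$ of least generation on which the inequality fails. If $e'=e$, then $F_e\le(1+2/(\tau|\kappa|))\,\xi_e$. Otherwise $F_e\le2\sqrt{Y_e}$, and (10) gives

$$
\xi_{e'}\ge\sqrt{Y_e}\,\big((1-\tau)|\kappa|\big)^n\tau|\kappa|.
$$

In either case $F_e\le C_n\xi_{e'}$. Each $e'$ is used by at most $1+q+\dots+q^n$ edges $e$. Put $J=\ell+n+1$. Mass transport and (15) give

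$$
N_{k+J}(F\,\mathbf 1_{\text{not normal}})\le C_n'\beta^\ell N_k(F). \tag{16}
$$

Suppose now that $e$ is normal. Among its $q\ge2$ children, choose one with the least value of $a$, and call it $e_0=(x_0,x_1)$. Then $s_{e_0}\ge a_{e_0}$, so $|G_{x_0x_0}|\le Y_{e_0}$. Also $F_e^2\le C_0Y_{e_0}$ by (10), where $C_0$ does not depend on $n$.

Along any line of descent $e_0,\dots,e_n$, normality and (7) give

$$
|\psi_i|\ge\big((1-\tau)|\kappa|\big)^i,\qquad
|G_{x_ix_i}|\le|\psi_i|^2Y_{e_0}+i\qquad(i\le n).
$$

Assume that $Y_{e_0}\ge n\big((1-\tau)|\kappa|\big)^{-2n}$. Then every fraction in the sum (11) is at most $4$. The coefficients $P_{i-1}-P_i$ are nonnegative and sum to at most one. Hence

$$
P_n^*\ge1/5 .
$$

This is the key step: the backward weight of a sharp resonance stays bounded below on all its descendants of generation $n$, so that few resonances can share them.

There are $q^n$ such descendants $e_n$, and their weights $P_n$ sum to at most one. By convexity, $\sum_{e_n}P_n^{-t/2}\ge q^{n(1+t/2)}$. Using (10) and $t<2$, we obtain

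$$
\sum_{e_n}P_n^*Y_{e_n}^t
=Y_{e_0}^t\sum_{e_n}|\psi_n|^{2t}P_n^{-t/2}(P_n^*)^{1-t/2}
\ge\tfrac15\Lambda^nY_{e_0}^t .
$$

If the assumption on $Y_{e_0}$ fails, $F_e$ is bounded by a constant depending on $n$. Thus every normal edge satisfies

$$
F_e^r\le5C_0^t\Lambda^{-n}\sum_{e_0\text{ child of }e}\ \sum_{e_n}P_n^*F_{e_n}^r+C_n''.
$$

For a given $e_n$, the weights $P_n^*$ of its ancestors $e_0$ sum to at most one. Each $e_0$ has at most $q$ parents in $\mathcal E_1$. By (1), the mean number of edges $(o,y)\in\mathcal E_1$ is at most $q+1$. Mass transport gives

$$
N_{k+J}(F\,\mathbf 1_{\text{normal}})\le5qC_0^t\Lambda^{-n}N_k(F)+(q+1)C_n''. \tag{17}
$$

Choose $n$ so that the coefficient of $N_k(F)$ in (17) is at most $1/4$. Then choose $\ell$ so that the same holds in (16). Adding the two inequalities proves (14). ∎

*Proof of Theorem 2.* An edge in $\mathcal E_1\setminus\mathcal E_{1+J}$ has a descendant, of generation at most $J$, that ends at an irregular site and is reached through regular sites. By (1), the mean number of edges from $o$ ending at an irregular site is $\bar\rho$. The mean number of edges from $o$ in $\mathcal E_1\setminus\mathcal E_{1+J}$ is therefore at most $Jq^J\bar\rho$. With (12) and (14),

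$$
N_1(F)\le N_{1+J}(F)+C\bar\rho\,\eta^{-t}\le\tfrac12N_1(F)+C(1+\bar\rho\,\eta^{-t}).
$$

The left side is finite by (12), so $N_1(F)\le2C(1+\bar\rho\,\eta^{-t})$. Iterating (14) now gives, with $\theta=(\ln2)/J$,

$$
N_R(F)\le C\big(1+e^{-\theta R}\bar\rho\,\eta^{-t}\big). \tag{18}
$$

Take $I=[\lambda-\eta,\lambda+\eta]$. Then

$$
|G_{oo}|\ge\operatorname{Im}G_{oo}\ge\frac{\mu_o(I)}{2\eta}. \tag{19}
$$

For every neighbour $y$ of $o$, we have $s_{oy}\ge\eta$, and $a_{oy}\le1/|G_{oo}|$ by (8). Therefore

$$
Y_{oy}^2\ge\eta\,|G_{oo}|^3\ge\frac{\mu_o(I)^3}{8\eta^2}.
$$

Since $t<2$ and $\mu_o(I)\le1$, this implies $\mu_o(I)^3\le8\eta^tF_{oy}^r$. Together with (18), it proves (4). Intervals reduced to a point follow by a limit.

For (5), take $\lambda_0=\lambda_c$ and $t=1/(\gamma+\varepsilon)$. Every edge leaving an $R$-isolated defect lies in $\mathcal E_R$. Jensen's inequality and (4) give

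$$
\rho\,\sigma(I)^3\le C|I|^t+CKe^{-\theta R}\rho .
$$

Choose $R_0$ with $CKe^{-\theta R_0}\le b^3/2$. Any interval $I\subset[\lambda_c-\delta,\lambda_c+\delta]$ with $\sigma(I)\ge b$ then has $|I|^t\ge b^3\rho/(2C)$. This proves (5) if $w_b<\delta$. If $w_b\ge\delta$, it holds on taking $A\le\delta$. ∎

The term $\bar\rho$ in (4) accounts for irregular regions on which we have made no assumption. It can be removed when all irregular sites are far apart. The resulting bound holds at arbitrarily small scales, and therefore says something about the eigenstates inside the peak.

**Theorem 3.** *Fix $q\ge2$, $\Delta\ge q+1$, a real $\lambda_0$ outside the band, and $0<t<1/\gamma(\lambda_0)$. There are $\delta,R,C$ with the following property. If a lattice has $2\le d_x\le\Delta$, and distinct irregular sites are more than $2R$ apart, then*

$$
\mathbb E|G_{oo}(z)|^t\le C\qquad\text{for }|z-\lambda_0|\le2\delta,\ \operatorname{Im}z>0. \tag{20}
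$$

*In particular, $\nu(I)\le C|I|^{\min(t,1)}$ for intervals $I\subset[\lambda_0-\delta,\lambda_0+\delta]$. If $t>1$, the spectrum in $(\lambda_0-\delta,\lambda_0+\delta)$ is almost surely purely absolutely continuous.*

*Proof.* By Jensen's inequality we may assume (13). Fix an edge $e=(x,y)$. The ball of radius $R$ around $y$ contains at most one irregular site $j$. Put $\psi(x)=1$, and extend $\psi$ to the branch of $e$ by multiplying the $\Gamma$'s along each line of descent.

Equation (6) says that the sum of $\psi(w)$ over the neighbours $w\ne x$ of $y$ equals $(d_y-z)\psi(y)-1$. Thus either $|\psi(y)|\ge1/(2(\Delta+|z|))$, or one such neighbour has $|\psi(w)|\ge1/(2\Delta)$. In either case there is a site $u$, equal to $y$ or to one of these neighbours, with

$$
1+|\psi(y)|\le C|\psi(u)|.
$$

Some forward edge $e'$ from $u$ has a branch avoiding $j$. Indeed, if $u=j$ there is a forward edge because $d_j\ge2$, and otherwise there are $q\ge2$ to choose from. Then $e'\in\mathcal E_{R-1}$, and (10) gives $F_e\le CF_{e'}$.

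Since $e'$ is a child or a grandchild of $e$, each $e'$ is used at most $\Delta+\Delta^2$ times. Mass transport and (14) give

$$
N_0(F)\le C_1N_{R-1}(F)\le C_1\,2^{-\lfloor(R-1)/J\rfloor}N_0(F)+C_2,
$$

where $C_1$ and $C_2$ do not depend on $R$. The left side is finite by (12). It is therefore at most $2C_2$ once $R$ is large.

The neighbour $y$ of $o$ with the least $a_{oy}$ has $s_{oy}\ge a_{oy}$, because $d_o\ge2$. Hence $|G_{oo}|^t\le F_{oy}^r$, which proves (20). The bound on $\nu$ follows from (19), using $\mu_o(I)\le\mu_o(I)^t$ if $t\le1$, and Jensen's inequality otherwise.

The last assertion follows by the criterion used in [5]. By Fatou's lemma, almost surely $\operatorname{Im}G_{oo}(\cdot+i\eta)$ is bounded in $L^t(\lambda_0-\delta,\lambda_0+\delta)$ along a sequence $\eta\to0$. For $t>1$, weak compactness shows that $\mu_o$ has a density on that interval. By (1), the same holds almost surely at every site. ∎

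The exponent in Theorem 3 cannot be increased at $\lambda_0=\lambda_c$, for $2\le c\le\Delta$. The lattices of Theorem 1 meet any fixed separation requirement for large $m$, and they put mass at least $b\rho$ in an interval $I$ of length $O(\rho^\gamma)$. By (19), the moment in (20) is then unbounded over these lattices for every $t>1/\gamma$. Likewise, no uniform bound $\nu(I)\le C|I|^s$ holds with $s>1/\gamma$.

The value $\gamma=1$ corresponds to $|c-q|=q^{3/4}$. It divides the bound states of well-separated defects with $c\ge2$ into two classes.

- If $|c-q|>q^{3/4}$, correlations can make the peak in the density of states arbitrarily high as $\rho\to0$.
- If $\sqrt q<|c-q|<q^{3/4}$, the height stays bounded for every homogeneous arrangement. Near $\lambda_c$ the states are extended at any positive density, although one defect alone binds a localized state.

For $q=20$, the second class consists of $c=11,\dots,15$ and $c=25,\dots,29$.

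These results concern dilute defects in a regular background. They do not cover the Poisson random graph of [3], where most sites are irregular, and they do not decide whether the states are localized when $|c-q|\ge q^{3/4}$. Whether correlated defects can remain localized in the range $q^{3/4}\le|c-q|<q$, where the single defect eigenfunction is not summable, is left open.
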